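# Characterizations of the Interruption VCG Mechanism and Its Pareto Optimal Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network auction, the seller reaches most buyers only through other buyers' invitations. The interruption VCG mechanism (IVCG) of Xiao, Lin, Khoussainov, and Song sells to the first agent who could become the highest bidder by inviting nobody. Their proposal for raising its revenue acts only when the seller has a single neighbor. We ask whether any other seller can improve on IVCG. We consider individually rational, possibly randomized mechanisms that always allocate one commodity on an undirected network, and we disregard ties. For a seller with at least two neighbors, we prove two characterizations. First, IVCG is the only incentive compatible mechanism that never earns less than IVCG. Second, a false-name-proof mechanism that sells to the highest bidder whenever IVCG does must have the allocation of IVCG, even if it may run a deficit. Both statements fail for a seller with one neighbor. We also design a one-parameter family joining IVCG to the information diffusion mechanism. Every interior member of this family is Pareto optimal in revenue for every seller.

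## 1 Introduction

A seller in a social network would like her neighbors to pass on the news of a sale. Since each invitation brings in a competitor, the auction must make both honest bidding and honest diffusion worthwhile. The VCG mechanism does so, but may run a deficit. Li et al. [5] removed the deficit with the information diffusion mechanism (IDM). It was later placed in a class of resale mechanisms, in which it has the lowest revenue [4].

Xiao et al. [8] introduced interruption agents and the IVCG mechanism, which resists false-name attacks and never earns less than IDM. Up to ties, IVCG is also the Sybil tax mechanism of Chen et al. [2] without externally trusted agents. Xiao et al. treated the revenue of IVCG as a barrier and proposed a variant, $\delta$-IVCG, to exceed it. They concluded that a mechanism with Pareto optimal revenue would be hard to find. However, $\delta$-IVCG departs from IVCG only if the seller has exactly one neighbor. This suggests our question: *can a seller with two or more neighbors improve on IVCG at all?*

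Earlier optimality results do not answer it. Li, Hao, and Zhao [3] found the best payments for a fixed monotone allocation policy. Zhang, Zheng, and Zhao [10] showed that no mechanism maximizes expected revenue on all networks. Chen et al. [2] showed that no deterministic false-name-proof mechanism without a deficit is best on all profiles, in welfare or in revenue. The last two results exclude a best mechanism but do not identify an undominated one.

Among other related results, Zhang and Tang [11] bounded the revenue when collusion must be prevented as well as false names. Zhang et al. [9] gave randomized false-name-proof mechanisms for bounded values, with a welfare guarantee that has an additive error. Without a network, Börgers, Li, and Wang [1] studied undominated mechanisms, and Pan et al. [7] characterized the second-price auction through Sybil-proofness.

**Contributions.** We use the single-unit model of [8], in which the network is undirected and the commodity is always allocated. All mechanisms below are individually rational, and competing mechanisms may be randomized. Uniqueness and Pareto optimality refer to instances without ties, as defined in Section 2.

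1. We design the *commission VCG mechanism* $\lambda$-CVCG, which is IVCG at $\lambda=0$ and IDM at $\lambda=1$. It is incentive compatible and always earns at least a $1-\lambda$ fraction of the revenue of IVCG (Theorem 1). For $0<\lambda<1$ it can earn arbitrarily more. We also observe that $\delta$-IVCG, as defined in [8], is not incentive compatible.

2. We determine which members of this family have Pareto optimal revenue among all incentive compatible mechanisms (Theorem 2 and Corollary 2). Every member with $0<\lambda<1$ does, which supplies mechanisms of the kind sought in [8]. IVCG does exactly when the seller has at least two neighbors.

3. We call a mechanism *weakly efficient* if it sells to the highest bidder whenever IVCG does. If the seller has at least two neighbors, every weakly efficient false-name-proof mechanism has the allocation of IVCG and at most its revenue (Theorem 3). Neither budget balance nor anonymity is assumed. For deterministic mechanisms we also prove an approximate version (Theorem 4).

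Table 1 summarizes the family.

**Table 1.** Comparison among IVCG, $\lambda$-CVCG, and IDM.

| Mechanism | Weakly efficient | False-name-proof | Pareto optimal, one neighbor | Pareto optimal, two or more |
|---|:-:|:-:|:-:|:-:|
| IVCG ($\lambda=0$) | ✓ | ✓ | × | ✓ |
| $\lambda$-CVCG, $0<\lambda<1$ | ✓ | × | ✓ | ✓ |
| IDM ($\lambda=1$) | ✓ | × | × | × |

## 2 The Model and Basic Definitions

A *network* is a finite connected undirected graph on a seller $s$ and a set of agents, whose names come from an infinite pool. The seller's neighbor set $r_s\neq\emptyset$ is fixed, and a mechanism must handle all networks with this set.

Agent $i$ has a value $v_i\ge0$ and a neighbor set $r_i$. She reports a bid and a subset of $r_i$. The reports form a *profile* and define a directed *spreading graph*, with an edge from each participant to each neighbor she reports. Agents not reachable from $s$ are discarded. We also write $v_i$ for the bid when no confusion arises.

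**Definition 1. (Mechanism)** A mechanism assigns to each profile winning probabilities $\pi_i\ge0$ with $\sum_i\pi_i=1$, and expected payments $m_i\in\mathbb R$. It is *deterministic* if always $\pi_i\in\{0,1\}$. The utility of agent $i$ is $u_i=\pi_iv_i-m_i$, and the *revenue* is $\sum_i m_i$.

**Definition 2. (IR, IC, WBB, and FNP)** A mechanism is *individually rational* (IR) if truthful agents have nonnegative utility. It is *incentive compatible* (IC) if truthful reporting is a dominant strategy, and *weakly budget balanced* (WBB) if its revenue is never negative.

In a *false-name attack*, agent $i$ creates any number of replicas, possibly none, with unused names. She and her replicas submit arbitrary bids and report neighbors among themselves and $r_i$. She receives their allocations and makes their payments. A mechanism is *false-name-proof* (FNP) if no attack is better than truthful reporting. Thus FNP implies IC.

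Agent $j\neq i$ is an *ancestor* of $i$, and $i$ a *descendant* of $j$, if every path from $s$ to $i$ in the spreading graph contains $j$. This relation defines a tree rooted at $s$, the dominator tree. Let $D_i$ consist of $i$ and her descendants. Agent $i$ is a *leaf* if $D_i=\{i\}$. The *branches* of $i$ are the sets $D_c$ for her children $c$ in the tree.

Let $H$ be the highest bid, and let $h_i$ be the highest bid outside $D_i$. The highest bid of an empty set is $0$. The number $h_i$, written $H(a'_{-[i]})$ in [8], does not depend on the report of $i$.

**Definition 3. (Interruption Agents [8])** Agent $i$ is an *interruption agent* if $v_i>h_i$. In this case $D_i$ contains all highest bidders, so the interruption agents lie on one path from the root of the tree. The one closest to $s$ is the *leading agent*.

> **The IVCG Mechanism [8]:** If there is a leading agent $\ell$, sell to her at price $h_\ell$. Otherwise sell to a highest bidder at price $H$. Nobody else pays or is paid.

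An *instance* is a network with values, viewed as the profile in which everybody is truthful. For an instance $I$, let $I^i$ be the instance obtained by deleting the descendants of $i$. These descendants have no neighbors outside $D_i$. Hence agent $i$ can turn $I$ into $I^i$ by hiding neighbors, and she can turn $I^i$ into $I$ by creating replicas.

We write $\pi_i(t;I)$ and $u_i(t;I)$ for her winning probability and utility when her value in $I$ is replaced by $t$. We omit $I$ when it is clear.

**Lemma 1.** *In an IC mechanism, $\pi_i(t)$ is nondecreasing and $u_i(t')-u_i(t)=\int_t^{t'}\pi_i(x)\,dx$. Moreover, $u_i(t;I)\ge u_i(t;I^i)$.*

The first statement is Myerson's lemma [6]. The second holds because $i$ can hide her descendants. In particular, $u_i(t)$ is continuous and has slope at most $1$.

**Definition 4. (Generic Instances)** An instance is *generic* if its bids are positive and distinct. For $\lambda\in[0,1]$, it is *$\lambda$-generic* if no bid $v_i$ equals $(1-\lambda)x+\lambda y$, where each of $x,y$ is $0$ or the bid of an agent other than $i$.

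A $\lambda$-generic instance is generic, and the two notions agree for $\lambda\in\{0,1\}$. Deleting agents preserves $\lambda$-genericity. So does changing one bid or adding one agent, except for finitely many values of the new bid.

## 3 Incentive Compatibility

We first explain why a new mechanism is needed. Suppose that the seller's only neighbor $j_1$ has a descendant $j_2$ who is an interruption agent with $h_{j_2}-v_{j_1}\ge\delta$. Then $\delta$-IVCG sells to the closest such $j_2$ and pays $h_{j_2}-\delta$ to $j_1$. The difficulty is that the bid of $j_1$ affects who $j_2$ is.

**Example 1.** Take the tree with edges $sa,ab,ac,cd,ce$. Let $a,b,c,d,e$ have values $1,5,10,20,30$, and let $\delta=1$. Under truthful reports, $j_2=c$ and agent $a$ receives $4$. If $a$ bids $15$, then $j_2=e$ and she receives $19$. Hence $\delta$-IVCG is not IC.

We use a resale price that does not depend on the agent's own bid. Fix $\lambda\in[0,1]$.

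**Definition 5. (Resale Prices and Keepers)** Take the highest bid in each branch of agent $i$. Let $g_i$ be the larger of $h_i$ and the second largest of these bids, with $g_i=h_i$ if she has fewer than two branches. Her *resale price* is
$$q_i=(1-\lambda)h_i+\lambda g_i .$$
She is a *keeper* if $v_i>q_i$.

Every keeper is an interruption agent. In a generic instance, the highest bidder is a keeper.

> **The Commission VCG Mechanism ($\lambda$-CVCG):** The winner $w$ is the keeper closest to $s$, or a highest bidder if there is no keeper. Charge her $h_w$. Pay each ancestor $j$ of $w$ the commission $q_j-h_j$. All other payments are $0$.

At $\lambda=0$ this is IVCG, and at $\lambda=1$ it agrees with IDM on generic instances. The resale scheme comes from [4, 5], and the payments have the form identified in [3]. What matters here is that, for $\lambda<1$, the seller retains a share of each margin $g_j-h_j$.

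For an ancestor $j$ of $i$, let $y_{ji}$ be the highest bid that remains after removing $j$ and her branch containing $i$. We call $i$ *blocked* if $v_j>(1-\lambda)h_j+\lambda y_{ji}$ for some ancestor $j$ of $i$.

**Lemma 2.**

*(a) If $j$ is an ancestor of $i$, then $g_j\le y_{ji}\le h_i$. If $D_i$ also contains a highest bidder, then $g_j=y_{ji}$.*

*(b) Whether $i$ is blocked does not depend on her report. If she is blocked, the winner is one of her ancestors. If she is unblocked and $D_i$ contains a bid above $h_i$, the winner lies in $D_i$.*

*Proof.* Part (a): The number $y_{ji}$ is the maximum of $h_j$ and the bids in all but one branch of $j$. So $y_{ji}\geq g_j$, with equality if the omitted branch contains a highest bidder. All bids counted in $y_{ji}$ lie outside $D_i$.

Part (b): The report of $i$ affects neither her ancestors nor the numbers $h_j$ and $y_{ji}$. If she is blocked, some ancestor is a keeper by (a). Suppose that she is unblocked and $D_i$ contains a bid above $h_i$. Then all highest bidders lie in $D_i$, and no ancestor of $i$ is a keeper by (a). Any other agent $k\notin D_i$ has $h_k=H$ and is not a keeper. ∎

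**Theorem 1.** *The $\lambda$-CVCG mechanism is IR, IC, and WBB. On every profile, its winner bids at least as much as the winner of IVCG, and its revenue is at least $1-\lambda$ times that of IVCG. On generic instances, its revenue is at least that of IDM.*

*Proof.* Fix the reports of all agents but $i$. The price $q_i$ does not depend on her bid. We claim that it is largest when she reports all her neighbors.

Suppose that, under some report, two agents with bids above $h_i$ lie in different branches of $i$. Under the full report they are still descendants of $i$, since their bids exceed $h_i$. If they now shared a branch $D_c$, every path to either of them would contain $i$ and then $c$. The same would hold in the smaller spreading graph, a contradiction. This proves the claim.

A blocked agent has utility $0$ under every report. Let $i$ be unblocked, and compute $q_i$ under the full report. By the claim, no report gives her more than
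$$U=\max\{v_i,q_i\}-h_i\ge0 .$$
Suppose that she is truthful. If $U=0$, she has no commission and can win only if $v_i=h_i$, so her utility is $0$. If $U>0$, the winner lies in $D_i$ by Lemma 2(b). When $v_i>q_i$, she wins and gets $U$. When $v_i\le q_i$, either she receives $q_i-h_i=U$, or she wins as a highest bidder. The latter forces $v_i=q_i$ and again gives $U$. Hence the mechanism is IR and IC.

Let $s,c_1,\dots,c_k=w$ be the tree path to the winner. Lemma 2(a) gives $g_{c_j}\le h_{c_{j+1}}$, so the commissions add up to at most $\lambda(h_w-h_{c_1})$. The revenue is therefore at least
$$(1-\lambda)h_w+\lambda h_{c_1}\ \ge\ h_{c_1}\ \ge\ 0 .$$
If there is a leading agent $\ell$, then $w\in D_\ell$. Thus $h_w\ge h_\ell$, and either $w=\ell$ or $v_w\ge h_w\ge v_\ell$. If there is no leading agent, then $v_w=h_w=H$. This gives both comparisons with IVCG.

On a generic instance, $c_1$ is also the first agent on the tree path to the highest bidder, and the revenue of IDM is $h_{c_1}$ [5]. ∎

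**Example 2.** Let $\lambda>0$. Let the seller's neighbors have distinct values in $(0,1)$, with agent $a$ the highest. Attach two leaves to $a$, with values $L$ and $L+1$, where $L\ge1+1/\lambda$. Both IVCG and IDM earn $h_a<1$. The $\lambda$-CVCG mechanism sells to the highest bidder and earns at least $(1-\lambda)L$.

If the leaf with value $L$ is absent, agent $a$ gains by creating it as a replica. So $\lambda$-CVCG is not FNP for $\lambda>0$.

## 4 Revenue and Pareto Optimality

In Lemmas 3–5 we fix $0\le\lambda<1$ and an IR and IC mechanism $\mathcal M$ that earns at least as much as $\lambda$-CVCG on every $\lambda$-generic instance. The symbols $\pi_i$ and $u_i$ refer to $\mathcal M$. The *$\lambda$-winner* of an instance is its winner under $\lambda$-CVCG. We say that $\mathcal M$ *agrees* on an instance if it selects the $\lambda$-winner with probability $1$ and has the same expected payments as $\lambda$-CVCG.

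The plan is as follows. When the two highest bids are close and the higher one wins, $\lambda$-CVCG leaves the agents almost nothing except their commissions. We show that $\mathcal M$ cannot save on these commissions. This determines $\mathcal M$ near ties, and incentive compatibility then determines it elsewhere.

**Lemma 3.** *Let $w$ be the $\lambda$-winner of a $\lambda$-generic instance. Replacing the bids of any ancestors $k$ of $w$ by numbers in $(0,q_k)$ does not change the $\lambda$-winner. It also does not change $h_j$ or $q_j$ when $j$ is $w$ or an ancestor of $w$.*

*Proof.* Change one bid at a time, say that of $k$. Its old and new values are below $q_k\le h_w<v_w$, so the highest bidder stays in $D_w$. The numbers $h_k$ and $g_k$ do not involve this bid. For an ancestor $j$ of $k$, neither do $h_j$ and $g_j=y_{jw}$.

Now let $j$ lie below $k$ on the tree path to $w$. Her branches do not contain $k$. Some agent outside $D_j\cup\{k\}$ bids $y_{kw}\ge q_k$, so $h_j$ is unchanged as well. Thus $w$ remains a keeper and none of her ancestors becomes one. ∎

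We will establish the following property by induction on $n$.

> **Property $E_n$:** In every $\lambda$-generic instance with $n$ agents, every unblocked agent $i$ who is not a leaf has $u_i(t)\ge t-h_i$ for all $t\ge h_i$.

By Lemma 2(b), the $\lambda$-winner and her ancestors are unblocked.

**Lemma 4.** *Assume $E_n$. Take a $\lambda$-generic instance with $n$ agents whose $\lambda$-winner $w$ is the highest bidder. Let $P$ be the set of ancestors $j$ of $w$ with $q_j>h_j$. Let $\mu>0$ satisfy $\mu\le v_w-q_j$ for all $j\in P$. Then*
$$\Delta:=\Big(v_w-\sum_i\pi_iv_i\Big)+\sum_{i\notin P}u_i\ \le\ 2(v_w-h_w)\exp(2n^2v_w/\mu).$$

*Proof.* Put $\varepsilon=v_w-h_w$. Let the bids of the agents in $P$ range over the vectors $x\in\prod_{j\in P}(0,q_j)$ that give $\lambda$-generic instances. By Lemma 3, $\lambda$-CVCG has the same outcome on all of them. Write $\Delta(x)$ for the corresponding value of $\Delta$.

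The revenue of $\mathcal M$ is $v_w-\Delta(x)-\sum_{j\in P}u_j$. By assumption, it is at least $h_w-\sum_{j\in P}(q_j-h_j)$. Property $E_n$ gives $u_j(q_j)\ge q_j-h_j$. Hence, by Lemma 1,
$$\Delta(x)\le\varepsilon+\sum_{j\in P}(q_j-h_j-u_j)\le\varepsilon+\sum_{j\in P}\int_{x_j}^{q_j}\pi_j(t,x_{-j})\,dt. \tag{1}$$
On the other hand, $v_w$ is the highest bid and all utilities are nonnegative. So, for $j\in P$,
$$\mu\,\pi_j(x)\le(v_w-x_j)\,\pi_j(x)\le\Delta(x). \tag{2}$$

We combine these with the exponential weight familiar from Grönwall's inequality. Let
$$\kappa=2n/\mu,\qquad W(x)=\exp\Big(\kappa\sum_{j\in P}(q_j-x_j)\Big)\ge1,\qquad S=\sup_x\frac{\Delta(x)}{W(x)} .$$
By (1), $S$ is finite. By (2), for all but finitely many $t\in(x_j,q_j)$,
$$\pi_j(t,x_{-j})\le\frac S\mu\,W(x)\,e^{-\kappa(t-x_j)} .$$
Each integral in (1) is thus at most $SW(x)/(2n)$, and $\Delta(x)\le\varepsilon+SW(x)/2$. Dividing by $W(x)$ and taking the supremum gives $S\le2\varepsilon$. The lemma follows because $W(x)\le\exp(2n^2v_w/\mu)$. ∎

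A $\lambda$-generic instance is *degenerate* if its $\lambda$-winner $w$ has $q_w=0$. In that case $h_w=0$, so $w$ is the seller's only neighbor.

**Lemma 5.** *Assume $E_n$. Then $\mathcal M$ agrees on all nondegenerate $\lambda$-generic instances with $n$ agents.*

*Proof.* We use induction on $|D_w|$, where $w$ is the $\lambda$-winner. For a given size of $D_w$, we first show that every such instance satisfies
$$\pi_w=1\quad\text{and}\quad u_w=v_w-h_w. \tag{3}$$

*Case 1: no descendant of $w$ bids above $h_w$.* Then $w$ is the highest bidder and $h_w=q_w>0$. The second highest bidder $k$ lies outside $D_w$ and has $v_k=h_w$. She is not an ancestor of $w$, since otherwise $v_k>y_{kw}\ge q_k$ would make her a keeper. Let $\theta<v_k$ be the highest bid of the agents other than $w$ and $k$.

For $v_k\le\gamma<\beta\le v_w$, let $I(\beta,\gamma)$ be the instance in which $w$ bids $\beta$ and $k$ bids $\gamma$. Consider an ancestor $j$ of $w$ in this instance.

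- If $k\notin D_j$, then $h_j=g_j=\gamma$. So $j$ is not a keeper and has no commission.
- If $k\in D_j$, then $h_j$ is a constant that is at most $\theta$. Also $g_j=y_{jw}$ is at most $\gamma$, independent of $\beta$, and nondecreasing in $\gamma$. So $j$ is still not a keeper, and $\beta-q_j\ge(1-\lambda)(v_k-\theta)$.

Thus $w$ remains the $\lambda$-winner, and Lemma 4 applies with $\mu=(1-\lambda)(v_k-\theta)>0$. We obtain a constant $C$ such that
$$\Delta\le C(\beta-\gamma)\quad\text{on every $\lambda$-generic } I(\beta,\gamma). \tag{4}$$

Fix $\beta$ such that $I(\beta,v_k)$ is $\lambda$-generic, and let $\gamma$ increase to $\beta$. Since $0\le u_k\le\Delta$, continuity and (4) give $u_k(\beta)=0$. Lemma 1 and IR give $u_k(\beta)\ge(\beta-v_k)\pi_k(v_k)$. Hence $\pi_k=0$ on $I(\beta,v_k)$. On that instance we therefore have
$$(1-\pi_w)(v_k-\theta)+u_w\le\Delta\le C(\beta-v_k).$$
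Now let $\beta$ decrease to $v_k=h_w$. Then $\pi_w\to1$ and $u_w\to0$. By Lemma 1, $u_w(h_w)=0$ and $\pi_w(t)=1$ for all $t>h_w$. This proves (3).

*Case 2: some descendant of $w$ bids above $h_w$.* Replace the bid of $w$ by any $t\in(0,q_w)$ that keeps the instance $\lambda$-generic. She is no longer a keeper, so by Lemma 2(b) the new $\lambda$-winner $w'$ is her descendant. The new instance is nondegenerate, since $q_{w'}\ge h_{w'}\ge t$.

The induction hypothesis gives $u_w(t)=q_w-h_w$. By continuity, $u_w(q_w)=q_w-h_w$. Property $E_n$ gives $u_w(v_w)\ge v_w-h_w$. Therefore $\int_{q_w}^{v_w}\pi_w(t)\,dt\ge v_w-q_w$, and (3) follows from Lemma 1.

It remains to determine the other payments. Let $j$ be an ancestor of $w$. By Lemma 3, statement (3) still applies when $j$ bids $t\in(v_j,q_j)$, except for finitely many $t$. So $\pi_j(t)=0$ for these bids, and
$$u_j(v_j)=u_j(q_j)\ge q_j-h_j$$
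by $E_n$. Every other loser pays at most $0$ by IR. Hence no agent pays more under $\mathcal M$ than under $\lambda$-CVCG. Since the revenue of $\mathcal M$ is not smaller, all payments are equal. ∎

**Theorem 2.** *Let $0<\lambda<1$, or let $\lambda=0$ and $|r_s|\ge2$. Suppose that an IR and IC mechanism earns at least as much as $\lambda$-CVCG on every $\lambda$-generic instance. Then it has the same winner and the same expected payments as $\lambda$-CVCG on every $\lambda$-generic instance.*

*Proof.* We first treat nondegenerate instances, by induction on the number $n$ of agents. By Lemma 5, it suffices to derive $E_n$ from agreement on the smaller nondegenerate instances.

Let $i$ be unblocked and not a leaf in a $\lambda$-generic instance $I$ with $n$ agents. The instance $I^i$ is smaller, and $i$ is an unblocked leaf in it. By Lemma 2(b), she is its $\lambda$-winner at every bid $t>h_i$.

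- If $h_i>0$, the induction hypothesis gives $u_i(t;I^i)=t-h_i$ for all but finitely many such $t$.
- If $h_i=0$, she is the only agent of $I^i$ and always wins, so $u_i(t;I^i)\ge t$.

Lemma 1 and continuity now give $E_n$.

Next let $I$ be degenerate. Then its $\lambda$-winner $w$ is the seller's only neighbor, so $\lambda>0$. Since $q_w=0$, she has at most one branch. Attach two new leaves to $w$, with positive bids below all others, so that the resulting instance $I^+$ is $\lambda$-generic. In $I^+$ we have $0<q_w<v_w$. So $I^+$ is nondegenerate with $\lambda$-winner $w$, and her utility there is $v_w$. As she can hide neighbors,
$$v_w=u_w(v_w;I^+)\ge u_w(v_w;I)\ge u_w(v_w;I^w)\ge v_w .$$
This argument applies to all but finitely many bids of $w$. Hence $u_w(t;I)=t$ for all $t$, so she wins and pays $0$. The other agents pay at most $0$ by IR. They pay exactly $0$ because the revenue is nonnegative. ∎

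The case $\lambda=0$ is our first characterization.

**Corollary 1.** *Let $|r_s|\ge2$. If an IR and IC mechanism differs from IVCG on some generic instance, in allocation or in expected payments, then it earns strictly less than IVCG on some generic instance.* ∎

For $\lambda\in[0,1]$, we call $\lambda$-CVCG *Pareto optimal* if no IR and IC mechanism earns at least as much on all $\lambda$-generic instances and more on one of them.

**Corollary 2.** *The $\lambda$-CVCG mechanism is Pareto optimal if and only if either $0<\lambda<1$, or $\lambda=0$ and $|r_s|\ge2$.*

*Proof.* Sufficiency follows from Theorem 2. If $|r_s|=1$, then IVCG earns $0$ on all generic instances. By Theorem 1 and Example 2, the $\frac12$-CVCG mechanism dominates IVCG in this case, and it dominates IDM for every seller. ∎

**Remark.** The requirement that the commodity is always allocated was needed only when the seller has one neighbor. For $|r_s|\ge2$, the same proof covers competing mechanisms with $\sum_i\pi_i\le1$, such as those with reserve prices.

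## 5 False-Name Attacks

A seller who concedes a small fraction of the revenue of IVCG on some instances can gain much on others, as Example 2 shows. We now prove that a seller with at least two neighbors cannot obtain such gains while keeping both FNP and a mild form of efficiency.

**Definition 6. (Weak Efficiency)** A mechanism is *weakly efficient* if the highest bidder wins with probability $1$ on every generic instance in which she is the only interruption agent.

These are exactly the generic instances on which IVCG is efficient. VCG and every $\lambda$-CVCG are weakly efficient.

The next lemma bounds what an agent can earn from her descendants. It uses two attacks: in one the agent invents the losers, and in the other she invents the winner.

**Lemma 6.** *Consider an IR and FNP mechanism, an instance $I$, and an agent $i$. Obtain $J$ from $I$, and $J'$ from $I^i$, by attaching the same new leaf $z$ to $i$. Suppose that $z$ wins with probability $1$ in both, and pays $p$ in $J'$. Then, for every $v\ge0$,*
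$$u_i(v_i;I)\le u_i(v;I^i)-v+p .$$

*Proof.* Let $\rho$ and $\rho'$ be the amounts that $i$ receives in $J$ and $J'$. In $J$ she can hide $z$, so $u_i(v_i;I)\le\rho$.

In $J'$ she can produce $J$ by creating the missing descendants as replicas. They lose in $J$, so by IR each of them pays at most $0$. Hence $\rho\le\rho'$.

Finally, suppose that she has value $v$ in $I^i$. She can produce $J'$ by bidding $v_i$ and creating $z$ as a replica. Hence $v-p+\rho'\le u_i(v;I^i)$. ∎

Call an agent *free* if none of her ancestors is an interruption agent. This does not depend on her own bid or on her descendants. In a generic instance, a free highest bidder is the only interruption agent.

**Theorem 3.** *Let $|r_s|\ge2$. Every IR, FNP, and weakly efficient mechanism has the following properties on every generic instance $I$, where $\ell$ is the leading agent.*

*(a) Agent $\ell$ wins with probability $1$, and the revenue is at most $h_\ell$.*

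*(b) No agent gains from her descendants: $u_i(v_i;I)=u_i(v_i;I^i)$ for all $i$.*

*Proof.* Since $|r_s|\ge2$, every agent of a generic instance has $h_i>0$.

First let $i$ be a free leaf. By weak efficiency, she wins at every bid above $h_i$. Let $k\neq i$ be the agent who bids $h_i$. She is not an ancestor of $i$, for otherwise she would be an interruption agent.

Let $i$ submit a positive bid $t<h_i$ that exceeds all bids except that of $k$. A common ancestor of $i$ and $k$ is not an interruption agent, since $i$ is free. Any other ancestor $j$ of $k$ has $h_j\ge t>v_j$. So $k$ is a free highest bidder, and $i$ loses. By Lemma 1 and IR, there is a constant $\sigma\ge0$ such that
$$u_i(t)=\sigma+\max\{t-h_i,0\}\quad\text{for all }t\ge0. \tag{5}$$
In particular, a free leaf who wins pays at most $h_i$.

Now let $i$ be any free agent of $I$. She is a free leaf in $I^i$, so (5) holds there with some $\sigma$. Replace her value by any $t\in(0,h_i)$ that differs from the other bids. Form $J$ and $J'$ as in Lemma 6, with $z$ bidding above everybody.

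Agent $i$ is now not an interruption agent. So $z$ is a free leaf and wins in both instances. In $J'$ she pays at most $h_z=h_i$. Lemma 6 with $v=h_i$ gives $u_i(t;I)\le\sigma$.

By continuity, this bound holds on $[0,h_i]$. Since the slope of $u_i$ is at most $1$, we get $u_i(t;I)\le\sigma+\max\{t-h_i,0\}$ for all $t$. Lemma 1 gives the reverse inequality. Thus (5) holds in $I$ with the same $\sigma$, which proves (b) for free agents.

The leading agent is free and has $v_\ell>h_\ell$. By (5) and Lemma 1, she wins with probability $1$ and pays at most $h_\ell$. The losers pay at most $0$. This proves (a).

The agents who are not free are the descendants of $\ell$. Agent $\ell$ has the same utility in $I$ and $I^\ell$, and in $I^\ell$ she could create all these descendants and collect what they receive. By FNP and IR, each of them has utility $0$ in $I$. For such an agent, $0\le u_i(v_i;I^i)\le u_i(v_i;I)=0$. This completes (b). ∎

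IVCG is itself IR and FNP [2, 8]. A mechanism whose welfare is never below that of IVCG is weakly efficient. We therefore obtain the following.

**Corollary 3.** *Let $|r_s|\ge2$. On every generic instance, IVCG maximizes the revenue among IR, FNP, and weakly efficient mechanisms. An IR and FNP mechanism whose expected welfare is at least that of IVCG on all generic instances has the allocation of IVCG on all of them. In particular, no IR and FNP mechanism always sells to a highest bidder, whatever deficit is allowed.* ∎

For deterministic mechanisms, the conclusion degrades gradually when weak efficiency is relaxed.

**Theorem 4.** *Let $|r_s|\ge2$ and $0<\alpha\le1$. Consider a deterministic IR and FNP mechanism whose winner bids at least $\alpha H$ on every generic instance with only one interruption agent. If the leading agent $\ell$ of a generic instance $I$ has $v_\ell>h_\ell/\alpha$, then she wins and the revenue is at most $h_\ell/\alpha$.*

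*Proof.* A free leaf $i$ wins at every bid above $h_i/\alpha$. By Lemma 1 and IR, she then pays at most $h_i/\alpha$. Put $T=h_\ell/\alpha$ and $\tau=u_\ell(T;I^\ell)\ge0$. Since $\ell$ is a free leaf in $I^\ell$, Lemma 1 gives
$$u_\ell(v_\ell;I)\ge\tau+v_\ell-T>\tau. \tag{6}$$

Give $\ell$ a value $t\in(0,h_\ell)$ that differs from the other bids. Form $J$ and $J'$ with $z$ bidding above $H/\alpha$. Then $z$ is a free leaf, wins in both instances, and pays at most $T$ in $J'$. Lemma 6 with $v=T$ gives $u_\ell(t;I)\le\tau$.

Comparing this with (6) and using Lemma 1, we get $\pi_\ell(v_\ell;I)>0$. The mechanism is deterministic, so $\ell$ wins. By (6) she pays at most $T$, and the losers pay at most $0$. ∎

Theorem 3 fails for a seller with one neighbor.

**Example 3.** Let $r_s=\{a\}$ and fix an order on names. If $a$ bids below $1$ and reports a neighbor who bids above $2$, sell to the first such neighbor at price $2$ and pay $1$ to $a$. Otherwise give the commodity to $a$ for free.

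This mechanism is IR and WBB. It is weakly efficient, since on generic instances $a$ is always an interruption agent and wins whenever she is the highest bidder.

It is also FNP. Agent $a$ can obtain the commodity for free, obtain it through a replica at net cost $1$, or receive $1$ if a real neighbor bids above $2$. Truthful reporting gives her the best available option. Any other agent faces the price $2$ with an availability she cannot influence, and her replicas are not reported by $a$.

On generic instances, the revenue and the welfare of this mechanism are never below those of IVCG, and sometimes both are higher.

## 6 Discussions

The single-neighbor condition in $\delta$-IVCG marks a real boundary. With two or more neighbors, and apart from ties, any truthful change to IVCG loses revenue somewhere. Any false-name-proof change to its allocation loses welfare somewhere. With one neighbor, IVCG can be improved in both respects at once, and the commission mechanisms give Pareto optimal improvements in revenue.

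Our uniqueness results make no claim about instances with ties, and we have not described all Pareto optimal mechanisms. It would be interesting to know whether a seller with one neighbor has a mechanism that is both FNP and Pareto optimal, and whether either characterization extends to several units.
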